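# A Short Proof that DAG-Filterable Cost Functions with Distributive Aggregators Are Tractable Projection-Safe

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft arc consistency moves costs between a global cost function and unary cost functions, and must then minimize the modified function. Allouche et al. state that this minimization stays tractable for every polynomially DAG-filterable global cost function. We give a short proof for arbitrary aggregation functions, reading their distributivity conditions as laws that hold for all arguments. Under the weaker reading, where the conditions concern only the initial costs, we show that the statement is false unless P = NP.

When the forbidden cost $\top$ is infinite, the proof consists of two identities. A projection is a set of extensions up to a constant, and all extensions are absorbed in one pass over the original DAG. No closure lemma or negative cost is needed, and the hypothesis on projections is never used. For finite $\top\ge2$, a separate argument shows that the hypotheses admit only trivial functions. Saturating cost moves then make even the zero function NP-hard to minimize.

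## 1. Introduction

Solvers for Cost Function Networks (CFNs) obtain lower bounds through Equivalence Preserving Transformations (EPTs), which move costs between functions [2]. The amounts moved are found by minimizing these functions. A global cost function is therefore most useful when it can still be minimized in polynomial time after EPTs. This property is called *tractable projection-safety*.

Building on Lee, Leung and Wu [8], Allouche et al. [1] consider functions computed by a polynomial-size directed acyclic graph (DAG) whose aggregation functions distribute with minimization, extension and projection. Their main theorem [1, Theorem 7] says that these functions are tractable projection-safe. Its proof has three ingredients: an EPT turns a safe DAG into another safe DAG (Theorem 5), the class of functions is therefore closed under EPTs (Lemma 1), and its members can be minimized by dynamic programming (Theorem 6). The first ingredient is delicate. It subtracts costs at the leaves, which may then become negative, outside the domain of the aggregation functions.

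In this paper we remove the closure argument. Lowering the cost of one value amounts, up to a constant, to raising the costs of the other values. For $\top=\infty$, only extensions therefore need to be considered, and one recurrence handles them all at once. This also strengthens the theorem, since one of its three distributivity hypotheses can be dropped.

The tools are familiar. Accumulating cost moves in unary tables is due to Cooper and Schiex [2]; signed tables with a constant term appear, for instance, in [9]. Adding a constant to make such tables non-negative is a routine normalization. The bottom-up pass is that of [1, 8], and related evaluation results are known in knowledge compilation [4, 5, 7]. The semiring proofs of [5, 7] apply to DAGs of sums and minima, whereas the theorem allows arbitrary aggregation functions. What we add is the use of the normalization to dispense with closure and with the projection hypothesis, together with an analysis of when the theorem holds.

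Section 2 fixes the notation, and Section 3 contains the short proof. Section 4 treats finite $\top$. Section 5 gives two counterexamples to the weak reading of the definitions. Section 6 applies the theorem to Berge-acyclic decompositions, and Section 7 concludes.

## 2. Background

We follow the terminology of [1].

### 2.1. Cost functions and EPTs

Costs are integers in $[0,\dots,\top]$, where $\top$ is a positive integer or $\infty$. We write $a\oplus b=\min(\top,a+b)$. For $a\ge b$, the cost $a\ominus b$ is $a-b$ if $a<\top$, and $\top$ otherwise.

Each variable $x$ has a finite non-empty domain $D(x)$, of size at most $d$. The set of tuples over a scope $S$ is $D^S$, and $\ell[S']$ is the restriction of a tuple $\ell$ to $S'$. A *cost function* $W$ with scope $S$ maps $D^S$ to costs. Its least value is written $\min W$.

**Definition 1 (Unary EPTs [1, 2]).** Let $x\in S$, let $v\in D(x)$, and let $\alpha$ be a cost.

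- The *extension* of $\alpha$ at $(x,v)$ replaces $W(\ell)$ by $W(\ell)\oplus\alpha$ for all $\ell$ with $\ell[x]=v$.
- The *projection* of $\alpha$ at $(x,v)$ replaces these costs by $W(\ell)\ominus\alpha$. It requires all of them to be at least $\alpha$.

The opposite change is made to the unary cost of $(x,v)$ in the network, which must be at least $\alpha$ before an extension.

### 2.2. Global cost functions

A *global cost function* is a family of cost functions, each specified by a scope, domains and possibly further parameters.

**Definition 2 (Tractable projection-safety [1, 8]).** A global cost function is *tractable projection-safe* if, given an instance $W$ and a possibly empty sequence of unary EPTs, the minimum of the resulting function $W'$ can be computed in polynomial time.

## 3. Polynomial DAG-Filtering

We first recall the class of functions, and then prove the theorem.

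**Definition 3 (Safe DAG-filter, after [1, Definitions 16 and 17]).** Consider a rooted DAG in which each vertex $t$ carries a cost function $\omega_t$ with scope $S_t$, and the root carries $W$. Each internal vertex $t$ has an *aggregation function* $f_t$ from multisets of costs to costs. With $s$ ranging over the children of $t$, we require
$$S_t=\bigcup_s S_s,\qquad \omega_t(\ell)=f_t\big((\omega_s(\ell[S_s]))_s\big).$$
The DAG is a *safe DAG-filter* for $W$ if every $f_t$ obeys the following laws.

- **(L1) Minimization.** For all cost functions $g_s$ with scopes $S_s$,
$$\min_{\ell\in D^{S_t}} f_t\big((g_s(\ell[S_s]))_s\big)=f_t\big((\min g_s)_s\big).$$
- **(L2) Extension.** Let $x\in S_t$, let $\alpha$ and the $a_s$ be any costs, and put $z=f_t((a_s)_s)$. Replacing $a_s$ by $a_s\oplus\alpha$ for every $s$ with $x\in S_s$ changes $z$ into $z\oplus\alpha$.
- **(L3) Projection.** The same holds with $\ominus$ in place of $\oplus$, whenever the subtractions are defined.

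In [1] these conditions are described as distributivity over $f_t$, but the equations are displayed only for the functions $\omega_s$. Requiring them for these functions alone will be called the *weak reading*. Section 5 shows that it does not suffice. We do not need the further assumption of [1] that $f_t$ comes from an associative operator.

**Definition 4 (Polynomial DAG-filterability, after [1, Definition 18]).** A global cost function is *polynomially DAG-filterable* if each instance has a safe DAG-filter of polynomial size, with leaves of arity at most one and polynomial-time aggregation functions.

As is implicit in the minimization algorithm of [1], the filter is constructible in polynomial time and its finite costs have polynomial bit length. Constant leaves are allowed because the examples of [1] use them.

**Theorem 1.** *With distributivity understood as the laws (L1)–(L3), every polynomially DAG-filterable global cost function is tractable projection-safe. If $\top=\infty$, then (L3) is unnecessary, and $\min W'$ is obtained in one pass over the original DAG.*

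We prove the case $\top=\infty$ here. Finite $\top$ is settled in Section 4.

**Proof for $\top=\infty$.** After any sequence of EPTs we can write
$$W'(\ell)=W(\ell)+\sum_{x\in S}u_x(\ell[x])-c, \tag{1}$$
with tables $u_x:D(x)\to\mathbb N\cup\{\infty\}$ and a constant $c\in\mathbb N$, all initially zero. Indeed, an extension of $\alpha$ at $(x,v)$ adds $\alpha$ to $u_x(v)$. A projection of a finite $\alpha$ at $(x,v)$ adds $\alpha$ to $c$ and to $u_x(w)$ for every $w\ne v$. A projection of $\infty$ touches only infinite costs and changes nothing.

For each vertex $t$, let
$$g_t(\ell)=\omega_t(\ell)+\sum_{x\in S_t}u_x(\ell[x]),\qquad m_t=\min g_t.$$
At a leaf, $m_t$ is found by inspecting at most $d$ values. At an internal vertex, applying (L2) once for each $x\in S_t$, with $\alpha=u_x(\ell[x])$, and then (L1), gives
$$m_t=\min_{\ell\in D^{S_t}} f_t\big((g_s(\ell[S_s]))_s\big)=f_t\big((m_s)_s\big). \tag{2}$$
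Evaluating (2) from the leaves upwards yields $\min W'=m_{\mathrm{root}}-c$. Each finite $m_t$ is a value of $\omega_t$ plus at most $|S|$ table entries, so the computation takes polynomial time. ∎

The proof uses (L1) and (L2) only on functions obtained from the $\omega_s$ by extensions. For $\top=\infty$, it thus also covers any filter that satisfies the weak reading and keeps satisfying it after extensions, a persistence on which the proof in [1] relies.

**Example 1.** Let $W(x,y)=h(x)+h'(y)$ on the domains $\{a,b\}$, with leaves $h\equiv0$ and $h'\equiv1$. Projecting $1$ at $(x,a)$ is allowed. The leaf update of [1] would set $h(a)=-1$. In (1), we set $u_x(b)=1$ and $c=1$ instead. The leaf minima are $0$ and $1$, so $\min W'=(0+1)-1=0$.

For $\top=\infty$, the two aggregation functions used in [1] obey all three laws. In a *sum over pairwise disjoint scopes*, the terms are minimized independently and each variable occurs in one term. A *minimum over identical scopes* commutes with minimization and with a common shift of its arguments.

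## 4. DAG-Filters with a Finite Forbidden Cost

If $\top=1$, we rename this cost $\infty$. The proof above then applies unchanged, using only the costs $0$ and $\infty$.

For $2\le\top<\infty$, we show that the laws leave only trivial functions. Variables with a single value can be deleted from all scopes without affecting the laws, so we assume that every domain has at least two values.

**Lemma 1.** *Let $t$ be an internal vertex with non-empty scope and $k$ children. Suppose that $f=f_t$ obeys (L1) and (L2), and put $b=f(0,\dots,0)$. Then one of the following holds:*

1. *the children have pairwise disjoint scopes, and $f(a_1,\dots,a_k)=b\oplus a_1\oplus\dots\oplus a_k$;*
2. *the children have identical scopes, and $f(a_1,\dots,a_k)=b\oplus\min_i a_i$;*
3. *$f$ is identically $\top$.*

**Proof.** Being defined on multisets, $f$ is symmetric. If the scopes are pairwise disjoint, some variable lies in exactly one of them. By (L2) and symmetry, adding $\alpha$ to any one argument adds $\alpha$ to $f$, which gives case 1.

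Otherwise, say the first two children share a variable $x$, and fix $v\in D(x)$. Apply (L1) with $(g_1,g_2)$ equal to $(a_1,a_2)$ when $x=v$ and to $(a_2,a_1)$ when $x\ne v$, and with $g_i\equiv a_i$ for $i>2$. This shows that $f$ is unchanged when $a_1$ and $a_2$ are both replaced by their minimum. By symmetry, $f(a_1,\dots,a_k)=f(\mu,\dots,\mu)$, where $\mu=\min_i a_i$.

If the scopes are identical, (L2) gives $f(\mu,\dots,\mu)=b\oplus\mu$, which is case 2. If not, some $y\in S_t$ is missing from a child. Apply (L2) to $y$ at $(\mu,\dots,\mu)$ with $\alpha=\top$. The least argument remains $\mu$, so $f(\mu,\dots,\mu)=\top$, which is case 3. ∎

**Proof of Theorem 1 for $2\le\top<\infty$.** Law (L3) excludes case 1 with $k\ge2$ and $b<\top$. To see this, number the children so that the first has non-empty scope. Then
$$f(1,\top-1-b,0,\dots,0)=\top,\qquad f(0,\top-1-b,0,\dots,0)=\top-1\ne\top\ominus1.$$
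So every internal vertex with non-empty scope is identically $\top$, or is a constant plus the minimum of children with the same scope as itself. By induction from the leaves, every vertex is identically $\top$ or has at most one variable. If $W\equiv\top$, EPTs do not change it. Otherwise $W$ is a table with at most $d$ entries, on which EPTs are performed directly. ∎

In particular, saturating sums do not obey (L3), so [1, Proposition 2] needs unsaturated arithmetic. A finite bound can nevertheless be used if truncation is postponed. Given a DAG of disjoint sums and equal-scope minima, replace $\oplus$ by $+$. The new DAG computes a function $\widehat W$ with $W=\min(\top,\widehat W)$, because truncation turns $+$ into $\oplus$ and commutes with $\min$. Exact EPTs on $\widehat W$ preserve the exact total cost of each assignment in the network, and hence its truncated cost. Section 3 applies to $\widehat W$, and only the final answer is truncated.

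## 5. Intractability under the Weak Reading

The next two propositions show that, unless P = NP, Theorem 1 fails under the weak reading for every $\top\ge2$. We use the NP-completeness of Vertex Cover and of graph 3-colourability [6]. The first example is a monotone case of the function W_2SAT of [1, Theorem 4], for which we exhibit a filter.

**Proposition 1.** *For $\top=\infty$, some global cost function is polynomially DAG-filterable under the weak reading, but is NP-hard to minimize after unary extensions.*

**Proof.** Let $G$ be a graph on $\{1,\dots,n\}$ without isolated vertices, and let $x_1,\dots,x_n$ be Boolean variables. Take leaves $z_i(x_i)=0$ and $h_i(x_i)=(n+1)(1-x_i)$, and set
$$p_i=h_i+\sum_{j\ne i}z_j,\qquad W=\max_{\{i,j\}\in E(G)}\min(p_i,p_j).$$
The sums have disjoint scopes, while the minima and the maximum have identical scopes. Hence (L2) and (L3) hold. Every vertex of the DAG vanishes at the all-ones tuple, so the equation in (L1) holds for the functions of the DAG.

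Now $W$ is $0$ on the vertex covers of $G$ and $n+1$ elsewhere. After extending $1$ at every $(x_i,1)$, its minimum is the size of a smallest vertex cover. ∎

**Proposition 2.** *For $2\le\top<\infty$, the zero function on domains of size three is polynomially DAG-filterable under the weak reading, but is NP-hard to minimize after the saturating EPTs of Definition 1.*

**Proof.** A sum of zero leaves, one per variable, satisfies the weak reading. Given a graph, take one variable per vertex, three colours as values, and all unary costs equal to $\top-1$. For each edge $\{x,y\}$ and each colour $v$, perform the following round:

1. extend $1$ at $(x,v)$ and $\top-1$ at $(y,v)$;
2. project $1$ at $(x,v)$ and $\top-1$ at $(y,v)$.

Suppose that the function takes only the values $0$ and $\top$ before the round. The tuples with $x=y=v$ reach $\top$ and stay there. Every other tuple returns to its previous cost, as do the unary costs, and all four moves are allowed. After the last round, the function is $0$ on proper colourings and $\top$ elsewhere. ∎

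## 6. Berge-Acyclic Network-Decompositions

The second class studied in [1] consists of functions of the form
$$W(\ell)=\min_{\ell'\in D^{S\cup E},\ \ell'[S]=\ell}\ \sum_{F\in\mathcal F}F(\ell'[S_F]).$$
Here $E$ is a set of extra variables, the network $\mathcal F$ is constructible in polynomial time, and each scope $S_F$ has size at most a fixed $p$. The decomposition is *Berge-acyclic* if its variable–function incidence graph is a forest.

In [1, Section 8] this class is included in the first one. For completeness we give a short derivation, which is the min-plus form of Darwiche's construction of circuits from jointrees [3] (see also [5]).

**Corollary 1.** *For $\top=\infty$, a global cost function with a Berge-acyclic decomposition is polynomially DAG-filterable, and hence tractable projection-safe.*

**Proof.** Set aside the nullary functions and root each tree at a variable. Let $V_x$ be the set of variables in the subtree of $x$. For $\ell\in D^{S\cap V_x}$, let $g_{x,a}(\ell)$ be the least cost of that subtree over the assignments that extend $\ell$ and give $x$ the value $a$, or $\infty$ if there is none.

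If $x\in S$, let $I_{x,a}$ be the unary function that is $0$ at $a$ and $\infty$ elsewhere. If $x\in E$, let it be the constant $0$. Sibling subtrees share no variable, so
$$g_{x,a}=I_{x,a}+\sum_{F\text{ child of }x}\ \min_{\tau\in D^{S_F},\ \tau[x]=a}\Big(F(\tau)+\sum_{y\text{ child of }F}g_{y,\tau[y]}\Big).$$
The function $W$ is the sum of the nullary functions and of $\min_a g_{r,a}$ over the roots $r$.

These equations define a DAG with $O(|\mathcal F|d^p+|S\cup E|d)$ vertices, whose leaves are the $I_{x,a}$ and constants. Every sum has disjoint scopes and every minimum has identical scopes, so the laws hold and Theorem 1 applies. ∎

## 7. Conclusion

For $\top=\infty$ and aggregation functions that obey the distributive laws, projection-safety follows from identities (1) and (2). The DAG is never transformed, and the projection law plays no role. For finite $\top$ the theorem remains true under the laws, but for $\top\ge2$ it concerns only trivial functions. Proposition 2 shows that this limitation comes from the saturating EPTs themselves. Postponing truncation avoids it for DAGs of disjoint sums and equal-scope minima.
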